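# A structural dichotomy for PCTL on probabilistic regular graphs of finite degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deterministic graph grammars whose arcs carry probabilities generate infinite Markov chains, on which exact PCTL model checking is undecidable in general. Bertrand and Morvan proposed to look for structural restrictions that restore decidability. We give an exact criterion for connected regular graphs of finite degree, with rational probabilities and thresholds. Say that a chain has *shape* $G$ if its underlying undirected graph is obtained from $G$ by replacing edges with finite graphs and passing to a subgraph. We prove that PCTL model checking is decidable for the probabilistic regular graphs of shape $G$ if and only if $G$ has countably many ends, only finitely many of them contain two disjoint rays, and $G$ contains no infinite triangular prism. This criterion is decidable. When it holds, every PCTL formula defines an effectively regular set of vertices. It covers quasi-birth-death processes of any width that are drawn periodically in a planar strip.

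## 1 Introduction

The verification of programs with recursion and random choices leads to Markov chains with infinitely many states. A basic task is to find out on which of these chains a temporal logic can be checked exactly.

On the infinite-state side, the configuration graphs of pushdown automata are well understood. Muller and Schupp [17] characterised them by their behaviour at infinity. They are also the connected graphs of finite degree generated by deterministic graph grammars [6, 7]. Graphs generated by such grammars are called *regular*, and their monadic second-order theory is decidable.

On the probabilistic side, the standard branching-time logic is PCTL [11]. Esparza, Kučera and Mayr [8] proved that its qualitative fragment is decidable on probabilistic pushdown automata, as is the comparison of a single until probability with a threshold. Brázdil, Kučera and Stražovský [5] proved that the full logic is undecidable. Lin and Lin [15] give an undecidability proof for stateless automata with regular valuations. Bertrand and Morvan [2] carried the results of [5, 8] over to graph grammars. Since a grammar describes a chain up to isomorphism, they suggested that *structural* restrictions might yield classes on which full PCTL is decidable.

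In this paper we determine where the border lies, for connected graphs of finite degree and rational data. We fix an undirected regular graph $G$ and consider all probabilistic regular graphs of shape $G$. Probabilities, orientations and colours may thus vary, and edges may be replaced by finite graphs. Theorem 3.1 states that PCTL model checking is decidable for this class exactly when $G$ is *tame*, that is, when

1. $G$ has countably many ends;
2. only finitely many ends of $G$ contain two disjoint rays;
3. $G$ has no three disjoint rays of which any two are joined by infinitely many disjoint paths avoiding the third.

Typical graphs violating these conditions are the binary tree, a comb whose teeth are ladders, and the prism $C_3\times\mathbb N$. The border is therefore given neither by growth nor by width. Planar strips of any width are decidable, and so are regular trees of any polynomial growth, whereas the prism has linear growth and width three. The negative half of the theorem concerns the whole class of chains of shape $G$, and its proof does use the replacement of edges.

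Several tools come from elsewhere. Condition 3 says that all ends are *linear* in the sense of Bowler et al. [4], whose ray graphs we use. We show that this condition excludes irrational rotations from the transfer matrices of the chain. The closest earlier result is Kenyon's theorem [13] that the characteristic polynomial of a planar strip with symmetric conductances has positive real roots; see also [10] for acyclic networks. Like Kenyon, we use Forman's determinant formula [9], but our chains need be neither reversible nor planar. On the negative side, we use the idea of [5] that a probability can store a word. Hilbert's tenth problem was applied to probabilistic automata on bounded languages in [1], and $p$-adic valuations to one-dimensional affine maps in [3]. The new difficulty is that only one, two or three disjoint paths are available, and that without branching the formula must itself enumerate the candidate solutions.

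## 2 Regular graphs and tame regular graphs

### 2.1 Graph grammars

A *deterministic graph grammar* has finitely many ranked non-terminals, an axiom, and one rule for each non-terminal. A rule replaces a hyperarc by a finite hypergraph made of coloured vertices, labelled arcs and non-terminal hyperarcs. Rewriting forever from the axiom produces a *regular graph*. It is a *probabilistic regular graph* [2] if the arc labels are positive rationals that sum to $1$ over the arcs leaving each vertex.

Paths, distances and connectivity refer to the underlying simple undirected graph. **All regular graphs in this paper are connected and of finite degree.**

Fix a root $v_0$. The *level* of a vertex is its distance from $v_0$. A *cone* of level $n$ is a component of the subgraph induced by the levels $\ge n$. Cones form a tree under inclusion. For a cone $t$ of level $n$, let $V_t$ be its vertex set, $N_t$ its set of vertices of level $n$, and $\partial t$ the set of neighbours of $V_t$ outside $V_t$. If $s$ is a child of $t$, then $\partial s\subseteq N_t$.

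**Theorem 2.1** ([17], [6, Section 4]). *From a grammar for a connected regular graph of finite degree, one can compute a grammar generating it by distance: its derivation tree is the tree of cones, and the rule applied at $t$ creates the vertices $N_t$.*

We always use this normal form. The non-terminal at $t$ is the *type* of $t$. Two cones of the same type are canonically isomorphic, together with their colours, their labels and their arcs to and from the boundary. The *dependency graph* has the types as vertices, and one arc for each non-terminal hyperarc in a rule. A cone is identified with its *address*, a path from the axiom in this finite graph. A vertex of $N_t$ is specified by $t$ and by its *name* in the rule. Different rules use different names.

A set of vertices is *regular* if, for each name, the corresponding addresses form a regular language. The same terminology applies to sets of edges and to functions with finitely many values. A product with a finite automaton adds a regular set to the grammar as a new colour, without changing the cones.

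We use Rabin's theorems [18] for monadic second-order logic (MSO) over the derivation tree, in which sets of vertices and edges can be encoded. This logic is decidable, the sets it defines are effectively regular, and a satisfiable formula with free set variables has a regular solution.

### 2.2 Ends, shapes and tameness

A *ray* is a one-way infinite simple path. Two rays belong to the same *end* if they are joined by infinitely many disjoint paths. Ends correspond to infinite branches of the tree of cones. The *degree* of an end is the largest number of disjoint rays in it. It is at most $\max_t|N_t|$.

Given finitely many disjoint rays or double rays, a *rung* is a path joining two of them with no inner vertex on any of them. In the *ray graph* [4] of a family of disjoint rays, two rays are adjacent if infinitely many disjoint rungs join them. The ray graph is connected when the rays belong to one end. A *prism* is a family of three disjoint rays whose ray graph is a triangle.

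**Definition 2.2.** A graph is *tame* if

- **(T1)** it has countably many ends;
- **(T2)** it has finitely many ends of degree at least $2$;
- **(T3)** it has no prism.

**Lemma 2.3** (cf. [4, Section 3]). *Under (T3), the ray graph of any finite family of disjoint rays in one end is a path.*

*Proof.* A connected graph other than a path has three vertices of which any two are connected avoiding the third: take three vertices of a cycle, or three neighbours of a vertex. A path in the ray graph can be followed along rungs and intermediate rays, outside any given finite set. The three corresponding rays therefore form a prism. ∎

**Definition 2.4.** A connected graph $H$ has *shape* $G$ if it is isomorphic to a subgraph of a graph obtained from $G$ as follows: every edge $uv$ is replaced by a finite connected graph containing $u$ and $v$, whose other vertices are new. A chain has shape $G$ if its underlying graph does.

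**Lemma 2.5.** *If $G$ is regular and tame, every graph $H$ of shape $G$ is tame.*

*Proof.* Keeping only the vertices of $G$ projects a ray of $H$ to a ray of $G$, and disjoint rays to disjoint rays. Beyond its initial part, a ray that enters the interior of the graph replacing $uv$ contains both $u$ and $v$. Hence all but finitely many of any disjoint paths joining two disjoint rays project to paths joining their projections. So prisms project to prisms, and two disjoint rays in one end project to two disjoint rays in one end.

Rays from $k$ distinct ends of $H$ have disjoint tails. Since the ends of $G$ have finite degree, only finitely many ends of $H$ project into each end of $G$. This gives (T1) and (T2). ∎

### 2.3 Basic properties of loops

A *loop* is a non-empty closed path $\lambda$ in the dependency graph. If it starts at the type of $t$, it determines the end $t\lambda^\omega$. The degree of this end depends only on $\lambda$, and we call it the degree of $\lambda$.

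Condition (T1) holds exactly when each strongly connected component of the dependency graph is trivial or a simple cycle. In that case every end has the form $t\lambda^\omega$, and the set of addresses is a finite union of *patterns*
$$u_0\lambda_1^*u_1\cdots\lambda_k^*u_k, \tag{1}$$
where the $\lambda_i$ are cycles in distinct components.

Call a cycle *secondary* if it is reachable from another cycle. A secondary cycle gives infinitely many ends, and any other cycle gives finitely many. Under (T1), condition (T2) therefore says that every secondary cycle has degree $1$.

**Proposition 2.6.** *Tameness of a regular graph is decidable.*

*Proof.* Condition (T1) is read off the dependency graph. The existence of two disjoint rays in a given end $t\lambda^\omega$ and the existence of a prism are MSO properties. ∎

Fix $t$ and $\lambda$, and let $\tau:V_t\to V_{t\lambda}$ be the canonical isomorphism. The sets $F_i=\tau^i(V_t\setminus V_{t\lambda})$, which may be infinite, partition $V_t$. An edge can join $F_i$ to $F_j$ only if $|i-j|\le1$. Extending periodically to all $i\in\mathbb Z$ gives a connected graph $\widetilde G$ with an automorphism $\tau$, in which $\partial t\subseteq F_{-1}$.

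**Lemma 2.7.** *Let $\lambda$ have degree $d$. After replacing $\lambda$ by a power, $\widetilde G$ contains*

- *cuts $S_i=\tau^iS_0\subseteq F_i$ of size $d$, such that every path from $F_{i-1}$ to $F_{i+1}$ meets $S_i$;*
- *disjoint $\tau$-invariant double rays $R_1,\dots,R_d$, called rails, each meeting every cut exactly once, in increasing order.*

*Proof.* Let $d'$ be the least size of a set that meets all paths from $F_{-m}$ to $F_m$ for some $m$. Translate such a set and pass to a power of $\lambda$. This gives cuts of size $d'$.

Let $S=\bigcup_iS_i$. A *bridge* is an edge inside $S$, or a component of $\widetilde G-S$ with its edges to $S$. A bridge meets either one cut or two consecutive cuts. Let *section $i$* consist of $S_i\cup S_{i+1}$ and the bridges whose first cut is $S_i$. Distinct sections share only vertices of $S$, and a path with no inner vertex in $S$ lies in one section.

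By minimality of $d'$ and Menger's theorem, there are $d'$ disjoint $S_0$–$S_1$ paths. They lie in section $0$, so their translates form $d'$ disjoint double rays. These are permuted by $\tau$, and a further power fixes each of them. Every ray of the end meets all cuts of large index, so $d'=d$. ∎

For $n\ge3$, the quotient $\widetilde G/\tau^n$ is a simple graph. A cycle in it has *winding number* $w$ if it lifts to a walk from some $v$ to $\tau^{nw}v$. The next statement is the combinatorial reason for decidability.

**Proposition 2.8.** *In the setting of Lemma 2.7, assume (T3) and $d\ge3$. For $n\ge3$, every simple cycle of $\widetilde G/\tau^n$ has winding number $0$, $1$ or $-1$.*

*Proof.* By Lemma 2.3 we may number the rails so that their positive halves have the path $1,\dots,d$ as ray graph. Every section then contains a rung between $R_a$ and $R_{a+1}$, for each $a<d$.

A *rerouting* is a family of disjoint $\tau^n$-invariant double rays $R'_1,\dots,R'_d$ such that $R'_a$ visits the same vertices of $S$ as $R_a$, in the same order. One may switch between the rails and a rerouting at any cut. Reroutings have two properties.

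*(A) Every rung joins consecutive members.* Suppose that some rung does not. It lies in one section. Follow the rerouting in the translates of that section by powers of $\tau^n$, and follow the rails elsewhere. The resulting ray graph contains the path $1,\dots,d$ and a further edge, contrary to Lemma 2.3.

*(B) Two disjoint rungs between $R'_a$ and $R'_{a+1}$ have their ends in the same order on both.* Otherwise these rungs allow the two rays to exchange their tails. Perform this exchange in infinitely many distant stretches, and follow the rails in between. The rays then occupy the rails alternately in the original order and with $a,a+1$ exchanged. Their ray graph contains the path $1,\dots,d$ and, since $d\ge3$, one of the edges $\{a-1,a+1\}$ and $\{a,a+2\}$. This again contradicts Lemma 2.3.

Now take a simple cycle of non-zero winding number. Its preimage $Q$ is a disjoint union of double rays, each meeting every cut. Choose a rerouting with the fewest edges outside $Q$, counted modulo $\tau^n$. The edges of $Q$ outside the rerouting split into *segments*: paths with both ends, and no inner vertex, on the rerouting. Each segment lies in one section.

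No segment has both ends on the same $R'_a$. Indeed, the subpath of $R'_a$ between these ends lies in the same section, and it has an edge outside $Q$ because $Q$ has no cycle. Replacing it by the segment, periodically, would give a better rerouting.

The segments are thus internally disjoint rungs, and no two have the same pair of ends. Draw $R'_a$ along the line $\mathbb R\times\{a\}$, with $\tau^n$ acting as the unit translation, and draw the segments straight. By (A) and (B) there is no crossing. The given cycle becomes a simple closed curve in the annulus $(\mathbb R/\mathbb Z)\times[1,d]$, so it winds at most once. ∎

### 2.4 Connection with one-counter automata

A probabilistic one-counter automaton, or discrete-time quasi-birth-death process, has finitely many control states and a counter that changes by at most one in each step. The component of an initial configuration is a regular graph with finitely many ends. It is therefore tame exactly when it has no prism. This is always so with two control states.

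**Example 2.9.** Consider two queues in tandem, the second of capacity $k$. From $(n,j)\in\mathbb N\times\{0,\dots,k\}$ the chain moves to $(n+1,j)$, $(n-1,j+1)$ or $(n,j-1)$, when these states exist. The graph has one end, of degree $k+1$. It is drawn periodically and without crossings in a half-strip. In any such drawing, the middle one of three disjoint rays eventually separates the other two. The graph is thus tame for every $k$.

Tame graphs need not have linear growth. Every regular tree with countably many ends is tame, since all its ends have degree $1$.

## 3 Verification of probabilistic regular graphs

### 3.1 Markov chains and PCTL

A probabilistic regular graph is a Markov chain whose atomic propositions are the colours. PCTL formulae are given by
$$\varphi::=\mathtt{tt}\mid a\mid\neg\varphi\mid\varphi\wedge\varphi\mid\mathbf X^{\sim\rho}\varphi\mid\varphi\,\mathbf U^{\sim\rho}\varphi,$$
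where $a$ is a colour, $\rho\in\mathbb Q\cap[0,1]$ and ${\sim}\in\{<,\le,\ge,>\}$. A vertex $v$ satisfies $\varphi\,\mathbf U^{\sim\rho}\psi$ if $\mathbb P(v\models\varphi\,\mathbf U\,\psi)\sim\rho$, and similarly for the next operator $\mathbf X$. The *model-checking problem* asks, given a grammar, an initial vertex and a formula, whether the vertex satisfies the formula.

**Theorem 3.1.** *Let $G$ be a connected regular graph of finite degree. PCTL model checking, restricted to probabilistic regular graphs of shape $G$, is decidable if and only if $G$ is tame. A single algorithm works for all tame graphs. If $G$ is not tame, the problem is undecidable already for formulae whose thresholds are $0$ and $\frac12$.*

The positive half follows from Lemma 2.5 and Theorem 3.3. The negative half is proved in Section 3.4.

### 3.2 Probability computation along a loop

Let $\varphi,\psi$ be colours, and put $x(v)=\mathbb P(v\models\varphi\,\mathbf U\,\psi)$. Let $p(v,u)$ be the transition probability if $v\models\varphi\wedge\neg\psi$, and $0$ otherwise.

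For $v\in V_t$ and $u\in\partial t$, let $\mathbb D_t(v,u)$ be the probability that the killed walk $p$, started at $v$, first leaves $V_t$ at $u$. Let $\mathbb W_t(v)$ be the probability of satisfying $\varphi\,\mathbf U\,\psi$ without leaving $V_t$. Then
$$x(v)=\mathbb W_t(v)+\sum_{u\in\partial t}\mathbb D_t(v,u)\,x(u). \tag{2}$$

For $v\in N_t$, these coefficients depend only on the name of $v$ and the position of $u$ in $\partial t$. Condition on the first step and, if it enters a child cone, on the outcome in that cone. This exhibits the coefficients as the least non-negative solution of a finite polynomial system over $\mathbb Q$ ([8], [2, Section 3.3]). By Tarski's theorem [19], they are computable algebraic numbers.

Write $x_t=(x(u))_{u\in\partial t}$. By (2), every path $w$ of the dependency graph gives a computable affine relation
$$x_{tw}=M_wx_t+b_w,$$
where $M_w$ is the substochastic matrix of the values $\mathbb D_t(v,u)$ for $v\in\partial(tw)$. For a loop, this matrix is square.

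**Proposition 3.2.** *Let $\lambda$ be a loop of degree $d$.*

1. *Some power of $M_\lambda$ has rank at most $d$.*
2. *Under (T3), some power of $M_\lambda$ has only non-negative real eigenvalues.*

*Proof.* Replace $\lambda$ by the power given by Lemma 2.7, and write $M=M_\lambda$. A walk from $\partial(t\lambda^3)\subseteq F_2$ to $\partial t$ must meet $S_1$. Splitting it at its first visit gives $M^3=AB$, where $A$ and $B$ are non-negative and the inner dimension is $d$. This proves the first claim.

The non-zero eigenvalues of $AB$ are those of $BA$, and a non-negative matrix of size at most two has real eigenvalues. This proves the second claim for $d\le2$.

Let $d\ge3$ and $n\ge3$. We show that no eigenvalue $z\ne0$ of $M$ satisfies
$$|\arg(-z^n)|<\frac{\pi}{2d}. \tag{3}$$
This suffices, because if $\arg z$ is not a rational multiple of $\pi$, then (3) holds for some $n\ge3$.

Extend $p$ periodically to $\widetilde G$. Choose finite sets $F^{(r)}\supseteq\partial(t\lambda)$ increasing to $F_0$. Let $p_r$ equal $(1-1/r)p$ between vertices of $\bigcup_i\tau^iF^{(r)}$, and $0$ elsewhere. The corresponding exit matrices $M_r$ converge to $M$ by monotone convergence. Since (3) is an open condition, it is enough to exclude it for each $M_r$.

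Let $h$ be an eigenvector of $M_r$ for $z\neq0$, viewed as a function on $\partial t$. Extend it to $V_t$ by taking its expectation at the exit point of the walk $p_r$, where killed walks contribute $0$. Then $h=p_rh$ on $V_t$. Splitting a walk at its exit from $V_{t\lambda}$ gives $h(\tau v)=z\,h(v)$. Use this relation to extend $h$ to $\widetilde G$.

Put $\zeta=z^n$ and $V=\bigcup_{0\le i<n}\tau^iF^{(r)}$, regarded as a finite subset of $\widetilde G/\tau^n$. An arc $(v,u)$ of the quotient lifts to an arc from $v$ to $\tau^{n\omega(v,u)}u$, for some integer $\omega(v,u)$. The restriction of $h$ to $V$ is a non-zero vector in the kernel of
$$\Delta=I-\bigl(p_r(v,u)\,\zeta^{\omega(v,u)}\bigr)_{v,u\in V}.$$

Put $p_r(v,\dagger)=1-\sum_up_r(v,u)>0$. Row $v$ of $\Delta$ equals
$$p_r(v,\dagger)\,\mathbf e_v+\sum_up_r(v,u)\bigl(\mathbf e_v-\zeta^{\omega(v,u)}\mathbf e_u\bigr).$$
Expanding by multilinearity gives Forman's formula [9]:
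$$\det\Delta=\sum_{f:V\to V\cup\{\dagger\}}\ \prod_{v\in V}p_r(v,f(v))\prod_{\gamma\text{ cycle of }f}\bigl(1-\zeta^{\omega(\gamma)}\bigr),$$
where $\omega(\gamma)$ is the winding number.

A term containing a cycle of winding number $0$ vanishes; this includes the cycles of length one or two. In every other non-zero term, all cycles have winding number $\pm1$ by Proposition 2.8. They are disjoint and each meets the image of $S_0$, so there are at most $d$ of them.

Under (3), each factor $1-\zeta^{\pm1}$ has argument of absolute value less than $\pi/2d$. Every term thus has non-negative real part, and the term $f\equiv\dagger$ is positive. Hence $\det\Delta\ne0$, a contradiction. ∎

### 3.3 Quantitative model checking for tame graphs

**Theorem 3.3.** *Given a probabilistic regular graph whose underlying graph is tame, and a PCTL formula, the set of vertices satisfying the formula is effectively regular.*

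*Proof.* We use induction on the formula. Atoms and Boolean connectives are immediate, and the next operator depends only on the colours and labels around a vertex.

For $\varphi\,\mathbf U^{\sim\rho}\psi$, add the sets defined by $\varphi$ and $\psi$ as colours. The underlying graph is unchanged, so it is still tame. For a vertex $v\in N_t$ with a given name, (2) writes $x(v)-\rho$ as an affine form in $x_t$. It is therefore enough to prove the following.

*Claim. For a pattern (1) and an affine form $\ell$ with real algebraic coefficients, the sign of $\ell(x_t)$ is an effectively regular function of the address $t$ in the pattern.*

We use induction on the number $k$ of cycles. The suffix $u_k$ can be absorbed into $\ell$. For $k=0$ there is one algebraic number to evaluate.

Let $k=1$. By Proposition 3.2, a search finds $q$ such that $M_{\lambda_1}^q$ has only non-negative real eigenvalues. Fix $0\le r<q$. Beyond a computable index,
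$$\ell\bigl(x_{u_0\lambda_1^{qn+r}}\bigr)=\sum_jP_j(n)\,\beta_j^n,$$
with distinct positive algebraic $\beta_j$ and computable polynomials $P_j$ with real algebraic coefficients. Either all $P_j$ vanish, or the dominant term fixes the sign beyond a computable index. The sign sequence is thus effectively ultimately periodic.

Let $k\ge2$, and write $\lambda=\lambda_k$ and $M=M_\lambda$. This cycle is secondary, so it has degree $1$. By Proposition 3.2, $M$ has at most one non-zero eigenvalue, counted with multiplicity. Put $\beta=\operatorname{tr}M\in[0,1]$, and let $m$ be the size of $M$. The Cayley–Hamilton theorem gives $M^n=\beta^{n-m}M^m$ for $n\ge m$. Let $s$ be any address in $u_0\lambda_1^*\cdots\lambda_{k-1}^*u_{k-1}$.

If $\beta=1$, the difference $x_{s\lambda^{n+1}}-x_{s\lambda^n}=M^n(x_{s\lambda}-x_s)$ is constant for $n\ge m$. It is zero because probabilities are bounded.

If $\beta<1$, put $x^*=(I-M)^{-1}b_\lambda$. Then $x_{s\lambda^n}=x^*+M^n(x_s-x^*)$, so
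$$\ell(x_{s\lambda^n})=\ell(x^*)+\beta^{n-m}\ell'(x_s)\qquad(n\ge m)$$
for a computable affine form $\ell'$. If $\ell(x^*)=0$, the sign does not depend on $n>m$. Otherwise it is the sign of $\ell(x^*)$ beyond a computable index. This index is independent of $s$, since the entries of $x_s$ lie in $[0,1]$.

In all cases we can compute $n_0$ such that, for all $s$ and $n\ge n_0$, the sign at $s\lambda^n$ equals the sign at $s\lambda^{n_0}$. For each $n\le n_0$, the induction hypothesis applies to the affine form $x_s\mapsto\ell(x_{s\lambda^n})$. This proves the claim. ∎

**Corollary 3.4.** *PCTL model checking is decidable for probabilistic one-counter automata with two control states, and for those whose configuration graph has a periodic drawing without crossings in a half-strip.*

### 3.4 Undecidability for the other shapes

Suppose that $G$ is not tame. Let $K$ be obtained by subdividing every edge of $G$ once. Then $K$ is regular and not tame, and every chain of shape $K$ has shape $G$. From now on, cones and levels are those of $K$.

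Number the neighbours $v\cdot1,v\cdot2,\dots$ of each vertex in a regular way. For $v\ne v_0$, choose a neighbour $\operatorname{par}(v)$ of lower level according to the name of $v$. This defines a regular spanning tree, in which the subtree below a vertex depends only on its name.

#### 3.4.1 Programmable sets

Fix a regular Markov kernel $P$ on $K$, with rational values, that is positive exactly on the two orientations of each edge. Except in Section 3.4.2, it is the simple random walk. A *system* is a family of equations
$$y(v)=b(v)+\sum_ia_i(v)\,y(v\cdot i),\qquad 0\le a_i(v)<P(v,v\cdot i), \tag{4}$$
whose coefficients take finitely many rational values. Since $\sum_ia_i(v)$ is bounded away from $1$, it has a unique bounded solution.

The *programmable* sets are those obtained from regular sets by finitely many applications of the following operations:

- Boolean operations;
- passing from $X$ to $\{v: v\cdot i\in X\}$;
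- forming $\{v:y(v)>0\}$, for a system whose coefficients have programmable level sets.

For rational $\rho$, the functions $\pm(y-\rho)$ also solve systems, so $y$ can be compared with $\rho$. Taking for $b$ the indicator function of $X$ shows that reachability of $X$ along a programmable set of arcs is programmable.

**Lemma 3.5.** *From $P$ and a program for a set $X$, one can compute a probabilistic regular graph of shape $K$ and a formula, with thresholds $0$ and $\frac12$, that holds at $v_0$ if and only if $X\neq\emptyset$.*

*Proof.* Replace each oriented edge $(v,u)$ by $m$ paths $v\to q\to u$ through new vertices $q$, called *ports*. The two arcs have probabilities $P(v,u)/m$ and $1$. Colour each port with its rank in $\{1,\dots,m\}$ and with the numbers $i,i'$ such that $u=v\cdot i$ and $v=u\cdot i'$. Give the vertices of $K$ a colour $\mathit{old}$. Add as colours the regular sets used in the program and the level sets of $P$.

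We construct, by induction, formulae that define the programmed sets among the old vertices. Let $\mathit{port}_i$ denote the ports leading to an $i$-th neighbour. The formula
$$\langle i\rangle\varphi=\mathbf X^{>0}(\mathit{port}_i\wedge\mathbf X^{>0}\varphi)$$
tests $\varphi$ at $v\cdot i$. A port can therefore test $\varphi$ at its own source, by $\mathbf X^{>0}\langle i'\rangle\varphi$.

Consider a system (4), and put $a=\sum_ia_i$. Multiplying $b$ by a positive constant, we may assume $|b|\le(1-a)/2$. Then $w=b+(1-a)/2$ lies in $[0,1-a]$. Among the ports from $v$ to $v\cdot i$, declare a fraction $a_i(v)/P(v,v\cdot i)$ *open*, and a fraction $w(v)/(1-a(v))$ of the remaining ones *winning*, in order of rank. One choice of $m$ makes all these numbers of ports integers, for all the systems in the program.

By induction, open and winning ports are defined by formulae. The probability $x(v)$ of $(\mathit{old}\vee\mathit{open})\,\mathbf U\,\mathit{winning}$ satisfies
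$$x(v)=w(v)+\sum_ia_i(v)\,x(v\cdot i).$$
Hence $x-\frac12$ is the bounded solution of (4), and $\mathbf U^{>1/2}$ defines $\{y>0\}$.

The chain is strongly connected. If $\varphi$ defines $X$, the required formula is $\mathtt{tt}\,\mathbf U^{>0}(\mathit{old}\wedge\varphi)$. ∎

It remains to prove that non-emptiness of programmable sets, with $P$ as part of the input, is undecidable.

#### 3.4.2 Uncountably many ends

**Proposition 3.6.** *If (T1) fails, non-emptiness of programmable sets is undecidable.*

*Proof.* We reduce from the undecidable problem of whether a two-counter machine, started with zero counters, reaches its final state with zero counters. A transition has an effect $e_r\in\{-1,0,1\}$ on counter $r$, and may test whether that counter is zero. Decrements are guarded by non-zero tests.

Let $\Gamma$ be the set of triples consisting of a transition and two digits $d_1,d_2\in\{0,\dots,5\}$. For $r=1,2$, let $y_r$ be $\frac12$ on the empty word, and for $w\in\Gamma^*$ and $a\in\Gamma$ put
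$$y_r(wa)=\frac{y_r(w)+d_r}{3\cdot2^{e_r}}, \tag{5}$$
where $d_r$ and $e_r$ are those of $a$. Call a word *valid* if

- its transitions form a path from the initial state to the final state;
- $y_1$ and $y_2$ lie in $(0,1)$ on all prefixes, and equal $\frac12$ on the whole word;
- every test succeeds when "counter $r$ is zero" is read as "$y_r=\frac12$".

A valid word exists if and only if the machine has a successful run. Given a run, start from $\frac12$ at its end and solve (5) backwards, taking for $d_r$ the integer part of $3\cdot2^{e_r}y_r(wa)$. When the counter has value $c$, the number $y_r$ lies in $(0,1)$ and has reduced denominator $2^{c+1}$. It equals $\frac12$ exactly when $c=0$, so the word is valid.

Conversely, take a valid word. Reading (5) backwards shows that all values belong to $\mathbb Z[\frac12]$. Suppose that after some prefix the counter has value $c\ge0$ and $y_r$ has reduced denominator $2^{c+1}$. Then $y_r=\frac12$ exactly when $c=0$, so the next test is correct and $c+e_r\ge0$. By (5), the next value has $2$-adic valuation $-(c+e_r+1)$. By induction, the word describes a successful run.

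We now program validity. By König's lemma the spanning tree has a ray in every end, so it has uncountably many rays. As there are finitely many names, some vertex has two incomparable descendants with its own name. Iterate this configuration, and encode $\Gamma$ by binary words of a fixed length. We obtain a regular family of marked vertices $v_w$, $w\in\Gamma^*$, whose ancestor order is the prefix order. The distance $L_a$ from $v_w$ to $v_{wa}$ depends only on $a$.

Choose a rational $\eta\in(0,\frac12)$ with $(1-2\eta)^{L_a}>\frac23$ for all $a$, and choose $P$ with $P(v,\operatorname{par}(v))\ge1-\eta$. Give each unmarked vertex other than $v_0$ the equation $y(v)=(1-2\eta)\,y(\operatorname{par}(v))$. The first marked vertex receives the value $\frac12$.

The slope in (5) is at most $\frac23$. It is therefore realised by a coefficient smaller than $1-2\eta$ at $v_{wa}$, and we obtain a system with $y(v_w)=y_r(w)$. Comparisons with $0$, $\frac12$ and $1$, followed by reachability along parent arcs, program the set of $v_w$ with $w$ valid. ∎

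#### 3.4.3 Arithmetic on two rails

Suppose that a cone contains $d\in\{2,3\}$ disjoint rays, each shifted along itself by the isomorphism $\tau$ of a loop, and that each pair is joined by a rung all of whose translates are rungs. We again call these rays rails. By selecting distant translates and passing to a power of $\tau$, we obtain disjoint rungs that occur along the rails in any prescribed periodic order.

We prescribe a period that lists all pairs three times and ends with a *reading rung* between rails $1$ and $2$. The resulting subgraph is a *track*, and its periods are the *cells* $0,1,2,\dots$. Since $K$ is subdivided, we may assume that each reading rung has an inner vertex.

Tracks are regular. A cell is represented by one of its vertices, and all vertices in or next to the cell can consult that vertex by a fixed sequence of moves. Reachability along a rail programs notions such as "the first cell of $X$ since the last cell of $Y$". Everything below applies simultaneously to a regular family of disjoint copies of a track.

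Let $E_{ij}$ denote a matrix unit. Call a rational matrix *admissible* if it is a product of non-negative diagonal matrices and at most three matrices $I+cE_{ij}$, with $c\ge0$ and $i\ne j$.

**Lemma 3.7.** *Let $A_n$ be admissible $d\times d$ matrices and $b_n$ rational vectors, taking finitely many values on programmable sets of cells, with $A_0=0$. For every small enough rational $\varepsilon>0$, the sequence*
$$y_n=\varepsilon A_ny_{n-1}+b_n$$
*has programmable signs of $y_n(1)$ and of $y_n(1)+y_n(2)$. The bound on $\varepsilon$ depends only on the track, on $P$ and on the set of matrices. If the matrices are diagonal, the second coordinate may instead be computed from $y_{n+1}(2)$.*

*Proof.* Cut each cell into stages, one ending at each rung. A path of bounded length realises any small enough non-negative rational factor in (4). A stage with a rung between rails $i$ and $j$ therefore realises $(I+cE_{ij})D$, for every small $c\ge0$ and every small non-negative diagonal $D$.

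Conjugation by a positive diagonal matrix makes the coefficient of $I+cE_{ij}$ arbitrarily small. The stages of a cell can thus realise $\varepsilon A_n$, using only a diagonal matrix in the last stage. Add $b_n$ at the end of that stage.

The value $y_n(1)$ is now carried by a vertex of rail $1$. Route both ends of the reading rung to an inner vertex of it, with equal factors. That vertex carries a positive multiple of $y_n(1)+y_n(2)$. If no other rung is used, rail $2$ can be oriented in the opposite direction. ∎

We call such a sequence a *register*. It is *reset* to $b_n$ when $A_n=0$.

Given sets of cells $U$ and $X$, a *block* starts at a cell of $U$ and stops just before the next one, or never. Its cells have positions $0,1,\dots$. Its *input* is the position of its first cell in $X$, if there is one.

**Lemma 3.8.** *Suppose that $U$ and $X$ are programmable, and that every $x\ge1$ is the input of an infinite block or of arbitrarily long blocks. Then non-emptiness of programmable sets is undecidable.*

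*Proof.* Only rails $1$ and $2$ are used. We represent numbers $x_1,\dots,x_k$ by markers at the positions $s_i=x_1+\dots+x_i$, where $x_1$ is the input and $s_0=0$. Each marker is a separate programmable set.

Consider the ratio $r=p/q$ of a positive row vector $(p,q)$. Right multiplication by
$$\begin{pmatrix}c&0\\0&1\end{pmatrix},\qquad\begin{pmatrix}1&0\\1&1\end{pmatrix},\qquad\begin{pmatrix}1&1\\0&1\end{pmatrix}$$
acts as $r\mapsto cr$, $r\mapsto r+1$ and $r\mapsto r/(1+r)$ respectively, where $c>0$ is rational. Choose maps $g_1,\dots,g_k,g$ of these kinds and a rational $\gamma>0$.

Reset a register to $(1,-\gamma)^{\mathsf T}$ at position $0$. Use the matrix of $g_i$ on the positions in $(s_{i-1},s_i]$, and that of $g$ after $s_k$. At position $n$, the sum of the coordinates is $\varepsilon^n(1,1)A_n\cdots A_1(1,-\gamma)^{\mathsf T}$. For $n=s_k+j$, it is non-negative exactly when
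$$g_1^{x_1}\circ\cdots\circ g_k^{x_k}\circ g^{\,j}(1)\ge\gamma. \tag{6}$$

We can therefore test (6) for $j=0$. We can also append, as a new number $x_{k+1}$, the least $j\ge0$ satisfying (6). If the block is too short, this marker and all later ones are absent. Four operations follow.

*Linear forms.* Let $g$ double, let $g_i$ multiply by $2^{-c_i}$, and let $\gamma=2^{c_0}$, with integers $c_i$. This appends $\max(0,c_0+\sum_ic_ix_i)$. In particular we can append constants, and copy earlier numbers in any order. Below, unused numbers receive the identity map.

*Powers.* The least $j$ with $2^{-x}(1+j)\ge1$ is $2^x-1$. So we can append $2^x$ and $2^x-x$.

*Logarithms.* For $x\ge1$, the least $j$ with $2^{-x}\bigl(2^j+(2^x-x)\bigr)\ge1$ is $\lceil\log_2x\rceil$.

*Squares.* Let $u\ge1$ and $z\ge0$ be available numbers, and put $\eta=4^{-u}$. Starting from $r=1$, perform the following steps.

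1. Add $u-1$ and multiply by $4^{-u}$, obtaining $u\eta$.
2. Apply $r\mapsto r/(1+r)$ once.
3. Multiply by $16^u$, add $z$, and multiply by $4^{-u}$, obtaining $u/(1+u\eta)+z\eta$.
4. Add $2^u-u$ and multiply by $2^{-u}$.

After suitable copying, this is an instance of (6) with $j=0$. The result is at least $1$ exactly when $z\ge u^2/(1+u\eta)$. Since $u^3<4^u$, this bound lies strictly between $u^2-1$ and $u^2$. So we can test $z\ge u^2$, and hence $z=u^2$.

Finally we decode the input. From $x$ compute $l=\lceil\log_2x\rceil$ (with $l=0$ if $x=0$), then $b=2^l-x$ and $a=\max(0,l-b-2)$. Every pair $(a,b)\in\mathbb N^2$ arises, from $x=2^{a+b+2}-b$. Iterating on $b$ and adding one to each $a$ gives a surjection onto the tuples of positive integers of any prescribed length.

By Matiyasevich's theorem [16] and the identity $(u+v)^2=u^2+v^2+2uv$, solvability in positive integers is undecidable for finite systems of equations of the forms $u=1$, $u+v=w$ and $w=u^2$. Given such a system, program the last marker of every block in which all markers exist and the decoded tuple passes all tests. Such a marker certifies a solution. Conversely, a solution is found in any long enough block with the right input. ∎

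#### 3.4.4 Infinitely many ends of degree at least two

**Proposition 3.9.** *If (T1) holds and (T2) fails, non-emptiness of programmable sets is undecidable.*

*Proof.* Some cycle $\lambda$ of degree at least $2$ is reachable from another cycle $\kappa$. There are thus pairwise disjoint cones $t_x=u\kappa^xw$, for $x\ge0$, of the type at which $\lambda$ starts. In Lemma 2.7, take two rails that are adjacent in the ray graph. They give a track with two rails, and we use its copy in every $t_x$.

Shorten the two rails so that they start at the same level and then stay at higher levels, and put all cells beyond that level. The path of parents from the start of rail $1$ to $v_0$ has no other vertex on any track.

Put $y(v_0)=1$. Propagate this value along these paths, and then along rail $1$ to the end of cell $0$, with a fixed small factor $\sigma$ on each edge. On the track in $t_x$ this gives $y_0(1)=\sigma^{C+x|\kappa|}$, with $C$ independent of $x$. Put $y_0(2)=-\sigma^C$, and continue as in Lemma 3.7 with $A_n=\operatorname{diag}(1,\sigma^{|\kappa|})$ for $n\ge1$. Then
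$$y_n(1)+y_n(2)=\varepsilon^n\sigma^C\bigl(\sigma^{x|\kappa|}-\sigma^{n|\kappa|}\bigr),$$
which vanishes exactly at $n=x$. The track in $t_x$ is thus an infinite block with input $x$, and Lemma 3.8 applies. ∎

#### 3.4.5 Prisms

The last case uses two classical facts about an irrational number $\alpha$.

- *Denjoy–Koksma inequality* [12]. Let $f$ be a function of bounded variation and mean zero on $\mathbb R/\mathbb Z$, and let $q$ be the denominator of a convergent of $\alpha$. Then $|\sum_{k=1}^qf(k\alpha)|\le\operatorname{Var}f$.
- *Kesten's theorem* [14]. If $J$ is an interval and $\#\{1\le k\le n:k\alpha\bmod1\in J\}-n|J|$ is bounded, then $|J|\in\mathbb Z+\alpha\mathbb Z$.

**Proposition 3.10.** *If (T1) holds and (T3) fails, non-emptiness of programmable sets is undecidable.*

*Proof.* Being a prism is an MSO property, so there is a prism whose three rays are regular. By (T1), its end has the form $t\lambda^\omega$. Take $t$ deep enough, and replace $\lambda$ by a power, so that the automata describing the rays have the same states at $t$ and $t\lambda$. Then $\tau$ preserves membership in each ray and shifts a tail of it along itself. Choosing one distant rung for each pair gives a track with three rails. We construct sets $U$ and $X$ for Lemma 3.8 in four steps.

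*Step 1: a rotation.* Move half of coordinate $1$ to coordinate $2$, then half of $2$ to $3$, then half of $3$ to $1$. This is the admissible matrix
$$\Omega=\frac18\begin{pmatrix}5&2&4\\2&4&0\\1&2&4\end{pmatrix}.$$
It preserves the plane of vectors with coordinate sum zero. On this plane its eigenvalues are $\mu=(5+i\sqrt7)/16$ and $\bar\mu$. The only roots of unity in $\mathbb Q(\sqrt{-7})$ are $\pm1$, and $\mu/\bar\mu\ne\pm1$. Hence $\theta=\arg\mu$ is an irrational multiple of $\pi$.

Let $\xi=(0,-1,1)^{\mathsf T}$ and $\xi'=(4,-3,-1)^{\mathsf T}$. Checking $k=0$ and $k=1$ gives, for a constant $c>0$,
$$(\Omega^k\xi)(1)=c\,|\mu|^k\sin k\theta,\qquad(\Omega^k\xi')(1)=4\,|\mu|^k\cos k\theta. \tag{7}$$
In particular, the sign $s_n$ of $\sin n\theta$ is programmable.

*Step 2: long gaps.* Put $\Sigma_n=s_1+\dots+s_n$. A register starting from $(1,-2^h,0)^{\mathsf T}$, with matrices $\operatorname{diag}(2^{s_n},1,1)$, compares $\Sigma_n$ with a constant $h$. So $Z=\{n:|\Sigma_n|\le4\}$ is programmable.

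Apply the two facts above to $\alpha=\theta/2\pi$. The function $\operatorname{sgn}\sin2\pi x$ has variation $4$, so $Z$ is infinite. Since $\frac12\notin\mathbb Z+\alpha\mathbb Z$, the sums $\Sigma_n$ are unbounded. Their increments are $\pm1$, so the distance $L=g'-g$ between consecutive elements $g<g'$ of $Z$ is unbounded.

The remaining constructions are carried out in all gaps at once. Only their behaviour for large $L$ matters, and estimates refer to $L\to\infty$.

*Step 3: many long blocks in one gap.* Run rail $1$ forwards and rail $2$ backwards, resetting them to $1$ and $-1$ on $Z$. For $g<n<g'$, their sum is $\varepsilon^{n-g}-\varepsilon^{g'-n}$. This lets us mark $g_1=g+\lceil L/2\rceil$.

Fix a value $\varepsilon_0<1$ suitable in Lemma 3.7 for the matrices $0$, $I$ and $\Omega$, and put $B=\varepsilon_0^{-2}$. Reset another register to $(0,-1,1)^{\mathsf T}$ at $g$. Add coordinate $3$ to coordinate $1$ on $(g,g_1]$, and multiply coordinate $2$ by $B$ afterwards. At $g_1+j$, the sum of the first two coordinates has the sign of $\lceil L/2\rceil-B^j$. We mark $g_2=g_1+j$ for the least $j$ at which it is non-positive. Then $j=O(\log L)$, and $\delta=\varepsilon_0^{\,j}$ is of order $L^{-1/2}$.

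Now take two registers $y^+$ and $y^-$ with parameter $\varepsilon_0$. Reset them to $\pm\xi'$ at $g_1$, use the matrix $I$ on $(g_1,g_2]$, add $\xi$ at $g_2$, and use $\Omega$ on $(g_2,g')$. This gives
$$y^\pm_{g_2+k}=\varepsilon_0^k\,\Omega^k(\xi\pm\delta\xi').$$
Let $U$ consist of the cells of $[g_2,g')$ at which their first coordinates have strictly opposite signs. Put $\delta'=\arctan(4\delta/c)$. By (7), for $0\le k<g'-g_2$,
$$g_2+k\in U\iff\operatorname{dist}(k\theta,\pi\mathbb Z)<\delta'.$$

List these cells as $g_2=u_0<u_1<\cdots$. The difference $k$ of any two satisfies $\operatorname{dist}(k\theta,\pi\mathbb Z)<2\delta'$. Since $\delta'\to0$ and $\theta/\pi$ is irrational, their least distance tends to infinity.

Their number also tends to infinity. Partition $\mathbb R/\pi\mathbb Z$ into $\lceil\pi/\delta'\rceil$ half-open arcs of length at most $\delta'$. For large $L$ we have $g'-g_2\ge L/3$, so some arc contains $k\theta$ for at least $L/(3\lceil\pi/\delta'\rceil)$ values of $k$ in $[0,g'-g_2)$. Subtracting the least of these values gives as many elements of $U$. This lower bound is of order $L^{1/2}$.

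*Step 4: numbering the blocks.* Take a second pair of registers, defined like $y^\pm$ except that they use $I$ instead of $\Omega$ at $u_1,u_2,\dots$. Let $X$ be the set of cells of $[g_2,g')$ at which their first coordinates have strictly opposite signs.

On $[u_i,u_{i+1})$ this pair has missed exactly $i$ rotations. Hence, for $n$ in this block,
$$n\in X\iff n-i\in U.$$
Fix $i\ge1$. For large $L$, the block $[u_i,u_{i+1})$ exists and $u_i-u_{i-1}$ and $u_{i+1}-u_i$ both exceed $i$. Its first cell in $X$ is then $u_i+i$. Its input is thus $i$, and its length tends to infinity with $L$. Lemma 3.8 applies. ∎

Propositions 3.6, 3.9 and 3.10 cover every graph that is not tame. Together with Lemma 3.5, they complete the proof of Theorem 3.1.

## 4 Conclusion

For connected regular graphs of finite degree, the shapes on which exact PCTL model checking is decidable are the tame ones, and they can be recognised from the grammar. On these shapes, the effective colouring that Bertrand and Morvan obtained for qualitative formulae extends to all formulae. On every other shape, the thresholds $0$ and $\frac12$ suffice for undecidability.

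Three questions remain. We have given no complexity bound for the algorithm of Theorem 3.3. We have not classified the chains whose underlying graph is exactly $G$, with no replacement of edges. Finally, vertices of infinite in-degree, which model resets and exceptions, carry information that is not seen by counting disjoint rays, and a classification that includes them may need further obstructions.
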